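# Sharp convergence rates of the nonmonotone adaptive trust region method with BFGS matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trust region method of Shi and Wang, a descent direction $d_k$ determines the radius. Their proof of R-linear convergence requires bounded model matrices. We find the worst-case rate without this assumption, for BFGS matrices, exactly solved subproblems, and strongly convex objectives with Lipschitz gradient in dimension at least two. The quasi-Newton direction always gives R-linear convergence. For $d_k=-g_k$ the worst-case error is $\exp(-\Theta(k^{2/3}))$, and under an angle condition alone it is $k^{-\Theta(1)}$. If the Hessian has modulus of continuity $|\ln t|^{-a}$, then R-linear convergence is guaranteed for $d_k=-g_k$ exactly when $a\ge 1/4$, and under the angle condition alone exactly when $a>1/2$. The slow examples have condition number arbitrarily close to one and work for every length of the nonmonotone memory. They also exist for the DFP formula.

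## 1. Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $f$ is strongly convex and its gradient $g$ is Lipschitz continuous. Let $x^*$ be the minimizer, and write $f^*=f(x^*)$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Norms are Euclidean. We measure the accuracy of an iterate by
$$D_k=\ln\frac1{\|x_k-x^*\|},$$
so R-linear convergence means that $D_k\ge ck$ for some $c>0$ and all large $k$.

Quasi-Newton matrices $B_k$ are used for (1) in both line search methods (LS) and trust region methods (TR).

**LS.** The BFGS method with the usual inexact line searches converges R-linearly on uniformly convex functions [1,2]. No assumption on $\{B_k\}$ is needed, because the update corrects itself on most iterations. The nonmonotone line search was introduced in [7], and its R-linear convergence was studied in [4]. Recent examples show that DFP with Wolfe steps can fail on uniformly convex functions [9], and that exact line search BFGS can have Q-order one while remaining superlinear [8].

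**TR.** A trial step solves
$$\min\Big\{m_k(p)=f_k+g_k^Tp+\tfrac12p^TB_kp:\ \|p\|\le\Delta\Big\}.\tag{2}$$
Powell [10] proved global convergence when $\|B_k\|=O(k)$. Diouane, Habiboullah and Orban [5] gave complexity bounds under such growth conditions. In their sharpness examples the matrices are prescribed, and do not come from an update formula.

Following the monotone methods in [11,13], Shi and Wang [12] start each iteration from the radius
$$\Delta_k=-\frac{g_k^Td_k}{d_k^TB_kd_k}\,\|d_k\|,\tag{3}$$
where $d_k$ is a descent direction. They use a nonmonotone acceptance test and update $B_k$ by a formula such as BFGS or DFP. Their Theorem 4.1 gives R-linear convergence to a nondegenerate minimizer of a $C^2$ function. It assumes a lower bound on the model curvature along $d_k$ and the angle condition
$$-g_k^Td_k\ge\tau\|g_k\|\,\|d_k\|,\qquad 0<\tau\le1.\tag{4}$$
Through their Lemma 3.2, the proof also uses $\sup_k\|B_k\|<\infty$. They test two directions numerically and leave open which $d_k$ is best.

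We determine how much of this rate survives when boundedness is not assumed. For every memory length, we distinguish three versions of the method:

- **TRN:** $d_k=-B_k^{-1}g_k$.
- **TRS:** $d_k=-g_k$, so that $\Delta_k$ is the length of the unconstrained Cauchy step.
- **TRA:** $d_k$ is any direction satisfying (4), for a fixed $\tau<1$.

Let $\mathcal F_0$ be the class of objectives in (1). For $a>0$, let $\mathcal F_a$ consist of those whose Hessian has modulus of continuity $O(|\ln t|^{-a})$. For BFGS matrices, exact solutions of (2) and $n\ge2$, we prove the following.

| Version | Class $\mathcal F_a$ | Worst-case order of $D_k$ |
|---|---|---|
| TRN | $a\ge0$ | at least $k$ |
| TRS | $0\le a<1/4$ | exactly $k^{2/(3-4a)}$ |
| TRS | $a\ge1/4$ | at least $k$ |
| TRA | $0\le a<1/2$ | exactly $(\ln k)^{1/(1-2a)}$ |
| TRA | $a=1/2$ | can be $k^\nu$ for any $\nu\in(0,1/2]$ |
| TRA | $a>1/2$ | at least $k$ |

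Thus the boundedness assumption cannot be removed from the R-linear theorem of [12], even for $d_k=-g_k$ and a $C^2$ objective. The usual Cauchy decrease estimate, combined with $\|B_k\|=O(k)$, leads only to $D_k\ge c\ln k$. On $\mathcal F_0$ this is the true order for TRA, but it is far from the true order for TRS. To our knowledge, neither the exponent $2/3$ nor the two thresholds have been obtained before.

Two of our tools are borrowed. The rate guarantees use the trace and determinant function of Byrd and Nocedal [1] and their idea of selecting good iterations. The examples follow the practice of prescribing a trajectory and then interpolating it, as in [3,9].

Section 2 states the method. Section 3 proves global convergence with the rates above, and Section 4 constructs the examples. Section 5 contains concluding remarks.

## 2. The adaptive trust region method

For $a>0$ put $\omega_a(t)=(1+\max\{0,\ln(1/t)\})^{-a}$ and $\omega_a(0)=0$. We use two assumptions.

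**(A1)** The function $f$ is differentiable and $\sigma$-strongly convex on $\mathbb R^n$, with $\sigma>0$, and $g$ is $L$-Lipschitz.

**(A2)** The function $f$ is $C^2$, and for some constant $H$,
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le H\omega_a(\|x-x'\|)\qquad\text{for all }x,x'.$$

The class $\mathcal F_0$ is defined by (A1), and $\mathcal F_a$, $a>0$, by (A1) and (A2). The classes shrink as $a$ grows. Under (A1),
$$\frac\sigma2\|x-x^*\|^2\le f(x)-f^*\le\frac1{2\sigma}\|g(x)\|^2.\tag{5}$$

**Algorithm 2.1** ([12]).

**Step 0.** Fix $\mu,\rho\in(0,1)$, an integer $M\ge0$, a number $\phi\in[0,1]$, a point $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise choose a descent direction $d_k$ and an integer $0\le m(k)\le\min\{k,M\}$.

**Step 2.** Solve (2) exactly for $\Delta=\Delta_k,\rho\Delta_k,\rho^2\Delta_k,\dots$ until the solution $p$ satisfies
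$$\max_{0\le j\le m(k)}f_{k-j}-f(x_k+p)\ge\mu\,[m_k(0)-m_k(p)].\tag{6}$$
Call this solution $p_k$. Set $x_{k+1}=x_k+p_k$ and $y_k=g_{k+1}-g_k$.

**Step 3.** With $w_k=y_k/(y_k^Tp_k)-B_kp_k/(p_k^TB_kp_k)$, set
$$B_{k+1}=B_k-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{y_ky_k^T}{y_k^Tp_k}+\phi\,(p_k^TB_kp_k)\,w_kw_k^T.\tag{7}$$
Increase $k$ by one and return to Step 1.

Formula (7) is BFGS for $\phi=0$ and DFP for $\phi=1$. It gives $B_{k+1}p_k=y_k$. Since $\sigma\|p_k\|^2\le y_k^Tp_k\le L\|p_k\|^2$, all $B_k$ are positive definite. Hence the shift that [12] applies in the case of nonpositive curvature is never used. Our condition on $m(k)$ includes all the choices allowed in [12].

Put
$$h_k=\|p_k\|,\qquad q_k=\frac{p_k^TB_kp_k}{h_k^2},\qquad P_k=m_k(0)-m_k(p_k),\qquad R_k=\frac{\|g_k\|}{\Delta_k}.$$
The optimality conditions of (2) give a multiplier $\lambda_k\ge0$, positive only if $p_k$ lies on the boundary, such that
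$$(B_k+\lambda_kI)p_k=-g_k,\qquad P_k=\big(\lambda_k+\tfrac12q_k\big)h_k^2.\tag{8}$$

**Lemma 2.1.** Assume (A1), and let $\lambda_*=L/(2\rho^2(1-\mu))$. Then Step 2 terminates, and:

(a) $\lambda_k\le\max\{\lambda_*,R_k\}$, and $\lambda_k\le\lambda_*$ for TRN;

(b) if $\lambda_k\ge\lambda_*$, then $f_{k+1}\le f_k$.

**Proof.** Since $B_k$ is positive definite, every $p$ satisfies
$$f_k-f(x_k+p)\ge-g_k^Tp-\tfrac L2\|p\|^2\ge m_k(0)-m_k(p)-\tfrac L2\|p\|^2.\tag{9}$$
Together with (8) and $\lambda_*\ge L/2$, this proves (b).

If the solution $p'$ for a radius $\Delta$ is rejected, then (9) gives
$$(1-\mu)[m_k(0)-m_k(p')]<\tfrac L2\Delta^2.$$
The bracket is at least $\Delta\|g_k\|-\frac12\|B_k\|\Delta^2$, so small radii are not rejected.

If the next radius $\rho\Delta$ is accepted and $\lambda_k>0$, then $\lambda_k\rho^2\Delta^2\le P_k\le m_k(0)-m_k(p')$. Thus $\lambda_k\le\lambda_*$. If the first radius is accepted and $\lambda_k>0$, then $\lambda_k\Delta_k=\lambda_kh_k\le\|g_k\|$, so $\lambda_k\le R_k$. For TRN the first radius is $\|B_k^{-1}g_k\|$, and its multiplier is zero. $\square$

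## 3. Global convergence

In this section $f\in\mathcal F_a$ with $a\ge0$, the update is BFGS, and the algorithm generates an infinite sequence. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$, $a$, $x_0$, $B_0$ and the parameters, but not on iteration indices.

Define
$$F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}-f^*,\qquad \ell_k=1+\ln\frac{F_0}{F_k},\qquad S_K=\sum_{k=0}^{K-1}\ell_k^{-2a}.$$
By (6),
$$f_{k+1}-f^*\le F_k-\mu P_k.\tag{10}$$
Hence $F_k$ is nonincreasing and $\ell_k$ is nondecreasing. For $K\ge1$ it follows that
$$1\le S_K\le K,\qquad S_{2K}\le2S_K,\qquad \ell_K^{-2a}\le S_K/K.$$

By (5), both $x_k$ and $x_{k+1}$ lie within $(2F_k/\sigma)^{1/2}$ of $x^*$. In particular, $D_k\ge\ell_k/2-C$. Let $G=\nabla^2f(x^*)$ if $a>0$, and $G=I$ if $a=0$. Integrating the Hessian along the step in the first case, and using (A1) in the second, we get
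$$\|y_k-Gp_k\|\le C\ell_k^{-a}h_k.\tag{11}$$
Finally, put $\eta_k=\|y_k-B_kp_k\|/h_k$.

The first lemma is the argument of [1], keeping the quadratic dependence on the error in (11).

**Lemma 3.1.** There are numbers $E_k\ge0$ such that
$$\|B_K\|+\sum_{k<K}E_k\le CS_K\qquad(K\ge1).\tag{12}$$
Moreover, for each $\bar E>0$ there is $C'$ such that $E_k\le\bar E$ implies
$$q_k\ge1/C',\qquad \eta_k^2\le C'(E_k+\ell_k^{-2a}).$$

**Proof.** The quantities $\tilde B_k=G^{-1/2}B_kG^{-1/2}$, $\tilde p=G^{1/2}p_k$ and $\tilde y=G^{-1/2}y_k$ also satisfy the BFGS formula. With $u=\tilde p/\|\tilde p\|$, write
$$\tilde y/\|\tilde p\|=\alpha u+z,\qquad \tilde B_ku=\alpha'u+z',\qquad z,z'\perp u.$$
Then
$$\operatorname{tr}\tilde B_{k+1}=\operatorname{tr}\tilde B_k+\alpha+\frac{\|z\|^2}{\alpha}-\alpha'-\frac{\|z'\|^2}{\alpha'},\qquad \det\tilde B_{k+1}=\frac\alpha{\alpha'}\det\tilde B_k.$$
Let $\psi(B)=\operatorname{tr}B-\ln\det B$ and $J(t,z)=t-1-\ln t+\|z\|^2/t\ge0$. With $E_k=J(\alpha',z')$, we obtain
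$$\psi(\tilde B_{k+1})+E_k=\psi(\tilde B_k)+J(\alpha,z).$$

When $t$ ranges over a compact subset of $(0,\infty)$, $J(t,z)$ is bounded above and below by positive multiples of $(t-1)^2+\|z\|^2$. By (A1), $\alpha=y_k^Tp_k/(p_k^TGp_k)$ lies in such a set. Hence (11) gives $J(\alpha,z)\le C\ell_k^{-2a}$. Summing over $k$ and using $\psi(B)\ge\frac12\operatorname{tr}B$ proves (12).

If $E_k\le\bar E$, then $\alpha'$ lies in a compact subset of $(0,\infty)$ that depends only on $\bar E$. This bounds $q_k$ from below. It also bounds $\|(\tilde B_k-I)u\|^2$, and therefore $\|(B_k-G)p_k\|^2/h_k^2$, by a multiple of $E_k$. Now use (11). $\square$

The next lemma is specific to the Cauchy radius. It replaces the bound $R_k\le\|B_k\|$ by a cube root for one of any two consecutive multipliers.

**Lemma 3.2.** For TRS,
$$\min\{\lambda_k,\lambda_{k+1}\}\le\max\big\{\lambda_*,\ 2\eta_k,\ 16L,\ (16\|B_{k+1}\|\eta_k^2)^{1/3}\big\}.$$

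**Proof.** Denote the minimum by $\lambda$, and suppose that $\lambda>\max\{\lambda_*,2\eta_k\}$. By (8),
$$g_{k+1}=-\lambda_kp_k+(y_k-B_kp_k).\tag{13}$$
Thus $\|g_{k+1}\|\ge\lambda_kh_k/2$. The secant equation gives $p_k^TB_{k+1}p_k\le Lh_k^2$, so (13) also yields
$$g_{k+1}^TB_{k+1}g_{k+1}\le2L\lambda_k^2h_k^2+2\|B_{k+1}\|\eta_k^2h_k^2.$$
By Lemma 2.1(a),
$$\lambda\le R_{k+1}=\frac{g_{k+1}^TB_{k+1}g_{k+1}}{\|g_{k+1}\|^2}\le8L+\frac{8\|B_{k+1}\|\eta_k^2}{\lambda^2}.$$
One of the last two terms is at least $\lambda/2$, which proves the claim. $\square$

**Lemma 3.3.** Let $\Lambda_K=1$ for TRN, $\Lambda_K=1+(S_K^2/K)^{1/3}$ for TRS, and $\Lambda_K=S_K$ for TRA. There is $c_0>0$ such that
$$\ell_{2K}-\ell_K\ge c_0K/\Lambda_K\qquad\text{for all }K\ge K_0:=M+2.\tag{14}$$

**Proof.** The set $\{K,\dots,2K-1\}$ contains at least $K/(2M+4)$ disjoint blocks of $M+2$ consecutive indices. Call a block good if its sum of the $E_k$ is at most twice the average over these blocks. At least half of the blocks are good.

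By (12), every index in a good block has $E_k\le CS_K/K\le C$. For such indices, Lemma 3.1 gives
$$q_k\ge c,\qquad \eta_k^2\le CS_K/K\le C,\qquad \|B_k\|+\|B_{k+1}\|\le CS_K.\tag{15}$$

Let $\{i,\dots,i+M+1\}$ be a good block. For a suitable $\bar\lambda=C\Lambda_K\ge\lambda_*$, we have $\min\{\lambda_i,\lambda_{i+1}\}\le\bar\lambda$. For TRN this is Lemma 2.1(a). For TRA it follows from the same lemma and $R_k\le\|B_k\|/\tau$. For TRS it follows from Lemma 3.2 and (15).

Suppose that $k$ is in the block and $\lambda_k\le\bar\lambda$. Identity (13) holds for every direction. With (8) and (15), it gives
$$\|g_{k+1}\|\le C(1+\lambda_k)h_k,\qquad P_k\ge c(1+\lambda_k)h_k^2.$$
By (5), $f_{k+1}-f^*\le C\Lambda_KP_k$. Inserting this in (10) and using $F_k\le F_i$, we obtain
$$f_{k+1}-f^*\le\frac{F_i}{1+c/\Lambda_K}.$$
If instead $\lambda_k>\bar\lambda$, then $f_{k+1}\le f_k$ by Lemma 2.1(b).

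The last displayed bound therefore holds for $k=i$ or $k=i+1$, and then for all later $k$ in the block. Hence $F_{i+M+2}\le F_i/(1+c/\Lambda_K)$. Since $\Lambda_K\ge1$, each good block increases $\ell$ by at least $c/\Lambda_K$. Summing over the good blocks proves (14). $\square$

We can now state the rate guarantees.

**Theorem 3.1.** Let $f\in\mathcal F_a$, and let Algorithm 2.1 with the BFGS update generate an infinite sequence. Then $x_k\to x^*$, and there is $c>0$ such that the following hold for all large $k$.

(i) For TRN, $D_k\ge ck$.

(ii) For TRS, $D_k\ge ck^{2/(3-4a)}$ if $0\le a\le\frac14$, and $D_k\ge ck$ if $a\ge\frac14$.

(iii) For TRA, $D_k\ge c(\ln k)^{1/(1-2a)}$ if $0\le a<\frac12$, and $D_k\ge ck$ if $a>\frac12$.

**Proof.** It suffices to prove the bounds for $\ell_k$. Part (i) follows from (14) with $K=\lfloor k/2\rfloor$.

(ii) The classes are nested, so we may assume that $a\le\frac14$. Put $\nu=2/(3-4a)$. Then
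$$\nu\le1,\qquad 2a\nu\le\tfrac12,\qquad 1-4a\nu=3(1-\nu).$$
Choose $\theta\in(0,1]$ such that $\theta^{2/3}\le c_0/12$ and $\ell_k\ge\theta(k+1)^\nu$ for $k<2K_0$. We extend the latter inequality to all $k$ by induction.

For $k\ge2K_0$ and $K=\lfloor k/2\rfloor$, the induction hypothesis gives
$$S_K\le2\theta^{-2a}K^{1-2a\nu},\qquad \Lambda_K\le3\theta^{-1/3}K^{1-\nu}.$$
By (14),
$$\ell_k\ge\ell_{2K}\ge\tfrac13c_0\theta^{1/3}K^\nu\ge4\theta K^\nu\ge\theta(k+1)^\nu.$$

(iii) Put $K_j=2^jK_0$, $U_j=\ell_{K_j}$ and $A_j=S_{K_j}/K_j\le1$. From (14) and the definition of $S_K$,
$$U_{j+1}\ge U_j+\frac{c_0}{A_j},\qquad A_{j+1}\le\tfrac12\big(A_j+U_j^{-2a}\big).\tag{16}$$

Let $a<\frac12$ and $\nu=1/(1-2a)$. Suppose that $U_i\ge\theta(i+1)^\nu$ for $i\le j$, where $0<\theta\le1$. This holds for $j=0$. Since $2a\nu=\nu-1$,
$$A_j\le2^{-j}+\theta^{-2a}\sum_{i<j}2^{i-j}(i+1)^{1-\nu}\le C\theta^{-2a}(j+1)^{1-\nu},$$
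where $C$ depends only on $a$. Therefore
$$U_{j+1}\ge\theta(j+1)^\nu+(c_0/C)\theta^{2a}(j+1)^{\nu-1}\ge\theta(j+2)^\nu,$$
provided that $\nu2^{\nu-1}\theta^{1-2a}\le c_0/C$. For such a $\theta$ the induction closes, and monotonicity gives $\ell_k\ge c(\ln k)^\nu$.

Now let $a>\frac12$. By (16), $U_j\to\infty$ and $1/U_j\le A_{j-1}/c_0$. Hence $A_{j+1}\le\frac12A_j+o(1)A_{j-1}$. By induction, $A_j=O(s^{-j})$ for every $s\in(1,2)$, and so $U_j\ge cs^j$. Choose $s$ with $s^{2a}>2$. Then
$$\sup_KS_K\le K_0+\sum_jK_jU_j^{-2a}<\infty,$$
and (14) gives $\ell_k\ge ck$. $\square$

## 4. Limits on the convergence rate

We first describe the idea for TRS on $\mathcal F_0$. Suppose that $B_k$ has a large eigenvalue $\Gamma$ across the path, and that the steps have length $\|g_k\|/W$. Lipschitz continuity allows the gradient to tilt to alternating sides of the path by an angle of order $1/W$. Its Rayleigh quotient is then of order $\Gamma/W^2$. By (3) this quotient equals $W$, so $W$ has order $\Gamma^{1/3}$.

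The same alternation makes each update add a constant to $\Gamma$. Thus $D_k$ should grow like $\sum_{j\le k}j^{-1/3}$. We now carry out this construction.

### 4.1. A planar recurrence

A *profile* is a nonincreasing function $\vartheta:[1,\infty)\to(0,1]$ such that $\vartheta(1)=1$ and $s^{1/4}\vartheta(s)$ is nondecreasing. Given a profile and a small $\varepsilon>0$, put
$$N=\varepsilon^{-7},\qquad \delta_k=\varepsilon\,\vartheta(1+k/N),\qquad T_k=(N+k)\delta_k^2.$$
The two monotonicity properties give
$$1\le\frac{\delta_k}{\delta_{k+1}}\le1+\varepsilon^7,\qquad \delta_k^2T_k\ge\varepsilon^{-3},\qquad T_k\le T_{k+1}\le T_k+\delta_k^2,\qquad \sum_{j<k}\delta_j^2\le2T_k.\tag{17}$$
The last inequality uses $\delta_j^2\le\delta_k^2\sqrt{(N+k)/(N+j)}$.

We treat TRS and TRA together by setting
$$W(\delta,\Gamma)=(\delta^2\Gamma)^{1/3}\ \text{ for TRS},\qquad W(\delta,\Gamma)=\varepsilon\Gamma\ \text{ for TRA}.$$
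In this subsection the constants in $O(\cdot)$ are absolute, and $X\approx Y$ means $X=(1+O(\varepsilon))Y$.

**Lemma 4.1.** Let $\varepsilon$ be smaller than a suitable absolute constant. Let $\phi\in[0,1]$ and $B_0=\operatorname{diag}(\bar\Gamma,T_2)$ with $\bar\Gamma\ge T_2$. In each of the two cases there are nonzero vectors $g_k,d_k,p_k\in\mathbb R^2$ and matrices $B_k\succeq\frac12I$, with $\|g_0\|=1$, that have the following properties.

(a) For TRS, $d_k=-g_k$. For TRA, (4) holds with $\tau=1-\varepsilon$. The vector $p_k$ solves (2) with the radius (3), and (7) holds with $y_k=g_{k+1}-g_k$.

(b) For all $k\ge0$,
$$\|y_k-p_k\|\le3\delta_kh_k,\qquad \|g_k\|-\|g_{k+1}\|\approx h_k,\qquad q_k\ge1-\varepsilon.$$

(c) For $k\ge2$ we have $h_k\approx\|g_k\|/W_k$, where $W_k=W(\delta_k,\Gamma_k)\ge1/\varepsilon$ for some $\Gamma_k\in[T_k,12T_k]$.

**Proof.** For $k\ge2$ we maintain an orthonormal basis, depending on $k$, in which
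$$B_k=\begin{pmatrix}1&-b_k\\-b_k&\Gamma_k\end{pmatrix},\qquad g_k=\gamma_k\begin{pmatrix}1\\t_k\end{pmatrix},\qquad\gamma_k>0,\tag{18}$$
and
$$|b_k|\le3\delta_k,\qquad \Gamma_k\ge T_k,\qquad \Big|\frac{t_kW_k}{\delta_k}-1\Big|\le\varepsilon.\tag{19}$$
These conditions imply $B_k\succeq\frac12I$. With (17), they also give, in both cases,
$$\Gamma_k\ge\varepsilon^{-5},\qquad 1/\varepsilon\le W_k\le\varepsilon\Gamma_k,\qquad 0<t_k\le2\varepsilon^2.\tag{20}$$

*The first two iterations.* For $k=0,1$ we take $d_k=-g_k$. The vector $g_k$ will be an eigenvector of $B_k$, so that $p_k=-B_k^{-1}g_k$.

Let $g_0=(1,0)^T$, $\alpha=1/(1-\varepsilon)$ and $y_0=\alpha p_0$. Then $B_1=\operatorname{diag}(\alpha,T_2)$ and $g_1=(\gamma_1,0)^T$, where $\gamma_1=1-\alpha/\bar\Gamma$. Hence $h_1=(1-\varepsilon)\gamma_1$. Choose
$$t_2=\frac{\delta_2}{W(\delta_2,T_2)}\le\varepsilon\delta_2,\qquad g_2=\varepsilon\gamma_1(1,t_2)^T.$$
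Then $y_1=h_1(-1,b_2)^T$ with $b_2=\alpha\varepsilon t_2$. Formula (7) gives (18) with $\Gamma_2=T_2+(1+\phi\alpha)b_2^2$. Since $\Gamma_2/T_2=1+O(\varepsilon^7)$, (19) holds for $k=2$. These formulas also give (b) for $k=0,1$.

*The trial step.* Assume (18) and (19) for some $k\ge2$, and omit the subscript $k$.

For TRS we have $\Gamma t^2\approx\Gamma\delta^2/W^2=W$, so
$$\Delta=\frac{\gamma(1+t^2)^{3/2}}{1-2bt+\Gamma t^2}\approx\frac\gamma W.$$
For TRA take $d=-(1,\sqrt\varepsilon)^T$. By (20), it satisfies (4) with $\tau=1-\varepsilon$, and
$$\Delta=\frac{\gamma(1+\sqrt\varepsilon\,t)\sqrt{1+\varepsilon}}{1-2b\sqrt\varepsilon+\varepsilon\Gamma}\approx\frac\gamma W.$$

The first component of $B^{-1}g$ is $\gamma(\Gamma+bt)/(\Gamma-b^2)\approx\gamma$, which exceeds $\Delta$. The constraint is therefore active. So $h=\Delta\approx\gamma/W$, and the multiplier satisfies $0<\lambda\le\|g\|/h=O(W)$.

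Inverting $B+\lambda I$ gives $p=-hu$, where
$$u=\frac{(1,\xi)^T}{\sqrt{1+\xi^2}},\qquad \xi=\frac{b+(1+\lambda)t}{\Gamma+\lambda+bt}=O\Big(\frac\delta\Gamma\Big)=O(\varepsilon t).$$
Put $v=(\xi,-1)^T/\sqrt{1+\xi^2}$. The pair $(u,v)$ will be the basis for the index $k+1$. We have
$$u^Tg\approx\gamma,\qquad v^Tg=-\frac{\gamma(t-\xi)}{\sqrt{1+\xi^2}}\approx-\gamma t\approx-\delta h.$$

In the basis $(u,v)$ the current matrix has the form
$$B=\begin{pmatrix}q&-\beta\\-\beta&1+\Gamma-q\end{pmatrix},\qquad q-1=\frac{-2b\xi+(\Gamma-1)\xi^2}{1+\xi^2}=O\Big(\frac{\delta^2}\Gamma\Big).$$
The equation $g=h(B+\lambda I)u$ gives $v^Tg=-h\beta$. Thus $\beta\approx\delta$.

*The next gradient.* Define
$$\gamma_{k+1}=u^Tg-h\approx\gamma,\qquad t_{k+1}=\delta/W,\qquad g_{k+1}=\gamma_{k+1}(u+t_{k+1}v).$$
Then
$$y=h(-u+b_{k+1}v),\qquad b_{k+1}=\beta+\frac{\gamma_{k+1}t_{k+1}}h\approx2\delta.$$
In particular, $y^Tp=h^2$. The secant equation gives $B_{k+1}u=u-b_{k+1}v$, as (18) requires. By (7), the remaining entry is
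$$\begin{aligned}\Gamma_{k+1}&=1+\Gamma-q-\frac{\beta^2}q+b_{k+1}^2+\phi q\Big(b_{k+1}-\frac\beta q\Big)^2\\&=\Gamma+\big(3+\phi+O(\varepsilon)\big)\delta^2.\end{aligned}$$
For small $\varepsilon$ it follows that
$$2\delta_k^2\le\Gamma_{k+1}-\Gamma_k\le5\delta_k^2.\tag{21}$$

*Closing the induction.* The estimate $b_{k+1}\approx2\delta_k$, together with (17) and (21), gives the first two conditions in (19) for $k+1$. Also $\Gamma_{k+1}/\Gamma_k=1+O(\varepsilon^7)$, so
$$\frac{t_{k+1}W_{k+1}}{\delta_{k+1}}=\frac{\delta_k}{\delta_{k+1}}\cdot\frac{W_{k+1}}{W_k}=1+O(\varepsilon^7).$$
This gives the third condition. Thus (19) is recovered with the same constants, and the errors do not accumulate.

For (b), note that $\|y-p\|=b_{k+1}h\le3\delta h$ and $q=1+O(\varepsilon^7)$. Moreover,
$$\|g_k\|^2-\|g_{k+1}\|^2=2\gamma_{k+1}h+h^2+\beta^2h^2-(\gamma_{k+1}t_{k+1})^2\approx2\gamma h,$$
while $\|g_k\|+\|g_{k+1}\|\approx2\gamma$. This proves (b).

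Finally, (17) and (21) give $\Gamma_k\le\Gamma_2+10T_k\le12T_k$, which completes (c). $\square$

### 4.2. The objective function

We use the following form of Whitney's extension theorem [15]; see [6] and [14, Chapter VI]. Its first assertion is the $C^{1,1}$ case. Its second is the $C^{2,\omega}$ case, with all prescribed second derivatives equal to zero.

**Lemma 4.2** ([6,14,15]). Let $X\subset\mathbb R^2$ be compact. Let $\omega:(0,\infty)\to(0,1]$ be nondecreasing, with $\omega(t)/t$ nonincreasing and $\omega(1)=1$. Suppose that numbers $\chi_x$ and vectors $z_x$, $x\in X$, satisfy $|\chi_x|,\|z_x\|\le A$ and
$$\|z_{x'}-z_x\|\le A\omega(r)r,\qquad |\chi_{x'}-\chi_x-z_x^T(x'-x)|\le A\omega(r)r^2\tag{22}$$
for distinct $x,x'\in X$, where $r=\|x'-x\|$.

Then there is $\chi\in C^1(\mathbb R^2)$ with these values and gradients on $X$ such that $\nabla\chi$ is $C_*A$-Lipschitz, where $C_*$ is an absolute constant. If $\omega(0+)=0$, one can also require that $\chi\in C^2$ and
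$$\|\nabla^2\chi(x)-\nabla^2\chi(x')\|\le C_*A\,\omega(\|x-x'\|)\qquad(x\ne x').$$

Below, $X_k\asymp Y_k$ means that $X_k/Y_k$ lies between two positive constants for all large $k$. These constants may depend on $\varepsilon$ and on the profile.

**Lemma 4.3.** Fix $n\ge2$, a positive definite $B_0$, numbers $\mu,\tau\in(0,1)$, $\phi\in[0,1]$ and $\kappa>1$, and a profile $\vartheta$. For each of TRS and TRA there are $f\in\mathcal F_0$ with $L/\sigma\le\kappa$, a point $x_0$, and admissible directions with the following properties.

For all $\rho$, $M$ and $m(k)$, Algorithm 2.1 generates the same infinite sequence and accepts every first trial step. The eigenvalues of $B_k$ are bounded away from zero, and
$$D_k\asymp k^{2/3}\vartheta(k)^{-4/3}\ \text{ for TRS},\qquad D_k\asymp\sum_{j=1}^k\frac1{j\vartheta(j)^2}\ \text{ for TRA}.\tag{23}$$
If $0<a\le1$ and $\vartheta(k)=O(D_k^{-a})$, then $f\in\mathcal F_a$.

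**Proof.** *Reduction to the plane.* Multiplying $f$ and $B_0$ by the same positive number changes neither the iterates nor $L/\sigma$. We may therefore assume that $B_0$ has the form in Lemma 4.1 on a plane spanned by two orthonormal eigenvectors.

If all gradients lie in this plane, then every $B_k$ leaves it invariant, all steps lie in it, and $B_k=B_0$ on its orthogonal complement. So it suffices to construct $f$ in the plane and to add half the squared norm of the other coordinates.

*Interpolation.* Take the sequences of Lemma 4.1. By (b), $\sum_kh_k\le2$. By (b) and (c),
$$\ln(\|g_k\|/\|g_{k+1}\|)\approx1/W_k\qquad(k\ge2).\tag{24}$$
Since $W_k=O(k)$, we have $g_k\to0$. Define
$$x_k=-\sum_{i\ge k}p_i,\qquad z_k=g_k-x_k,\qquad \chi_k=-\sum_{i\ge k}z_i^Tp_i,$$
and let $x_\infty$, $g_\infty$, $z_\infty$ and $\chi_\infty$ be zero.

For $j<k\le\infty$ put $s=\sum_{j\le i<k}h_i$ and $r=\|x_k-x_j\|$. Since $z_{i+1}-z_i=y_i-p_i$, property (b) gives, for small $\varepsilon$,
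$$\|z_k-z_j\|\le3\delta_js,\qquad r\ge\|g_j\|-\|g_k\|-3\varepsilon s\ge s/2\ge h_j/2.$$
In particular, the points $x_k$, $0\le k\le\infty$, are distinct. For $l\in\{j,k\}$ we also have
$$|\chi_k-\chi_j-z_l^T(x_k-x_j)|=\Big|\sum_{j\le i<k}(z_i-z_l)^Tp_i\Big|\le3\delta_js^2.$$
Taking $k=l=\infty$ shows that $\|z_j\|\le6\varepsilon$ and $|\chi_j|\le12\varepsilon$.

Set
$$\omega(t)=\sup_{i\ge0}\frac{\delta_i}\varepsilon\min\Big\{1,\frac t{h_i}\Big\}.$$
This function meets the requirements of Lemma 4.2, and $\omega(0+)=0$ if $\vartheta\to0$. Since $r\ge h_j/2$, we have $\delta_j\le2\varepsilon\omega(r)$. Thus (22) holds with $A=24\varepsilon$ on the compact set $\{x_k:0\le k\le\infty\}$.

Let $\chi$ be the extension, taken in $C^2$ if $\vartheta\to0$, and put
$$f(x)=\tfrac12\|x\|^2+\chi(x).$$
Then $\nabla f(x_k)=g_k$ and $\nabla f(0)=0$. Assumption (A1) holds with $\sigma=1-24C_*\varepsilon$ and $L=1+24C_*\varepsilon$. For small $\varepsilon$ we have $x^*=0$, $L/\sigma\le\kappa$ and $1-\varepsilon\ge\tau$.

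*Acceptance.* The first inequality in (9) gives
$$f_k-f_{k+1}\ge P_k-\tfrac12(L-q_k)h_k^2.$$
Here $q_k\ge1-\varepsilon$ and $P_k\ge\frac12q_kh_k^2$. Hence
$$\frac{f_k-f_{k+1}}{P_k}\ge1-\frac{(24C_*+1)\varepsilon}{1-\varepsilon}\ge\mu$$
for small $\varepsilon$. So (6) holds at the first trial for every $m(k)$. By induction, the algorithm produces exactly the constructed sequence.

*The rate.* Fix $\varepsilon$. The properties of a profile give $\delta_k\asymp\vartheta(k)$ and $\Gamma_k\asymp k\vartheta(k)^2$. Thus
$$W_k\asymp(k\vartheta(k)^4)^{1/3}\ \text{ for TRS},\qquad W_k\asymp k\vartheta(k)^2\ \text{ for TRA}.$$
Since $\|x_k\|\asymp\|g_k\|$, summing (24) gives $D_k\asymp\sum_{2\le j\le k}1/W_j$. This is (23) for TRA. For TRS, the monotonicity of $j\vartheta(j)^4$ and of $\vartheta$ gives
$$k^{2/3}\vartheta(k)^{-4/3}\le\sum_{j=1}^k(j\vartheta(j)^4)^{-1/3}\le\tfrac32k^{2/3}\vartheta(k)^{-4/3}.$$

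*Smoothness.* In both cases $\ln k=O(D_k)$, so
$$\ln(1/h_k)=D_k+\ln W_k+O(1)=O(D_k).$$
Suppose that $\vartheta(k)=O(D_k^{-a})$. Then $\vartheta\to0$, and $\delta_k/\varepsilon\le C\omega_a(h_k)$ for all $k$. For $a\le1$ the function $\omega_a$ is nondecreasing and $\omega_a(t)/t$ is nonincreasing. Therefore
$$\omega_a(h_k)\min\{1,t/h_k\}\le\omega_a(t).$$
It follows that $\omega\le C\omega_a$, and Lemma 4.2 gives (A2). $\square$

### 4.3. Sharpness

**Theorem 4.1.** Fix $n\ge2$, a positive definite $B_0$, and numbers $\mu,\tau\in(0,1)$, $\phi\in[0,1]$ and $\kappa>1$. In each case below there are $f\in\mathcal F_a$ with $L/\sigma\le\kappa$, a point $x_0$, and admissible directions such that Algorithm 2.1 has the stated rate for all $\rho$, $M$ and $m(k)$.

(i) For TRS and $0\le a<\frac14$: $\ D_k\asymp k^{2/(3-4a)}$.

(ii) For TRA and $0\le a<\frac12$: $\ D_k\asymp(\ln k)^{1/(1-2a)}$.

(iii) For TRA, $a=\frac12$ and any given $\nu\in(0,\frac12]$: $\ D_k\asymp k^\nu$.

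In these examples no trial step is rejected, and the eigenvalues of $B_k$ are bounded away from zero.

**Proof.** We apply Lemma 4.3 with three profiles.

(i) Let $\nu=2/(3-4a)$ and $\vartheta(s)=s^{-a\nu}$. This is a profile because $a\nu\le\frac14$. By (23), $D_k\asymp k^{(2+4a\nu)/3}=k^\nu$.

(ii) Let $\nu=1/(1-2a)$ and $\vartheta(s)=\big(1+\frac{\ln s}{4\nu}\big)^{-a\nu}$. This is a profile because $-a/4\le s\vartheta'(s)/\vartheta(s)\le0$. By (23), $D_k\asymp(\ln k)^{1+2a\nu}=(\ln k)^\nu$.

(iii) Let $\vartheta(s)=s^{-\nu/2}$. By (23), $D_k\asymp k^\nu$.

In each case $\vartheta(k)\asymp D_k^{-a}$, so $f\in\mathcal F_a$. $\square$

**Corollary 4.1.** Consider Algorithm 2.1 with the BFGS update, $n\ge2$, and any fixed $B_0$, $\mu$, $\rho$ and $M$.

(a) Every infinite run of TRS on every $f\in\mathcal F_a$ converges R-linearly if and only if $a\ge\frac14$.

(b) The same holds for TRA if and only if $a>\frac12$.

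(c) Let $0\le a<\frac14$. For each $f\in\mathcal F_a$ and each $x_0$, TRS reaches $\|x_k-x^*\|\le e^{-D}$ within $O(D^{3/2-2a})$ iterations as $D\to\infty$. For some $f\in\mathcal F_a$ and $x_0$, this order is attained.

**Proof.** Combine Theorems 3.1 and 4.1. $\square$

For $a>0$, the examples in Theorem 4.1(i) are $C^2$ and have a positive definite Hessian at $x^*$. The iterates converge to $x^*$, condition (4) holds with $\tau=1$, and the model curvature is bounded away from zero. Of the hypotheses used to prove [12, Theorem 4.1], only the boundedness of $\{B_k\}$ fails. Letting $a\downarrow0$ shows that the exponent $2/3$ cannot be increased even for $C^2$ objectives.

## 5. Concluding remarks

In Algorithm 2.1 the direction $d_k$ affects only the radius, yet with BFGS matrices it determines the worst-case rate on $\mathcal F_0$. The convergence is R-linear for TRN, stretched exponential for TRS, and polynomial for TRA. In this worst-case sense, $-B_k^{-1}g_k$ is the better of the two directions tested in [12].

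The proofs also give a remedy. Replace the initial radius by $\max\{\Delta_k,c\|g_k\|\}$, with any fixed $c>0$. Then Lemma 2.1 gives $\lambda_k\le\max\{\lambda_*,1/c\}$, and Lemma 3.3 holds with $\Lambda_K=1$. The BFGS version therefore converges R-linearly on $\mathcal F_0$ for every choice of descent directions.

The results have some limits. The bounds count iterations and do not count rejected trial steps. They are sharp in $k$, but we have not determined how their constants depend on $L/\sigma$ and $M$. The examples use special starting points and an objective whose curvature is small compared with $B_0$, so they do not describe typical performance. For $\phi>0$, including DFP, we have constructed slow examples but have proved no matching guarantee.

## References

[1] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

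[2] R.H. Byrd, J. Nocedal, Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, SIAM J. Numer. Anal. 24 (1987) 1171–1190.

[3] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

[4] Y.H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

[5] Y. Diouane, M.L. Habiboullah, D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, Les Cahiers du GERAD G-2024-43, 2024.

[6] G. Glaeser, Étude de quelques algèbres tayloriennes, J. Analyse Math. 6 (1958) 1–124.

[7] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[8] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

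[9] B. Liu, Z. Wang, Z. Wen, Y. Yuan, L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[10] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, Math. Program. 29 (1984) 297–303.

[11] Z.J. Shi, J. Guo, A new trust region method for unconstrained optimization, J. Comput. Appl. Math. 213 (2008) 509–520.

[12] Z.J. Shi, S. Wang, Nonmonotone adaptive trust region method, European J. Oper. Res. 208 (2011) 28–36.

[13] Z.J. Shi, X.S. Zhang, J. Shen, Convergence analysis of adaptive trust region methods, RAIRO Oper. Res. 41 (2007) 105–121.

[14] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[15] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934) 63–89.
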